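# Worst-case number of summation rounds for efficient estimation in normal hierarchical linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based estimators for hierarchical models are fast because they read the data only a few times. Perry (2017) showed that, under regularity conditions, two steps give an efficient fixed effect estimate when the random effect covariance is fixed and positive definite. We determine how much iteration a uniform guarantee requires. We consider procedures that see the data, including the predictors, only through sums of arbitrary functions of the individual groups, receiving $B$ bits of sums per round. The model is normal and linear, with $M$ groups of size at most $n$, fixed dimension, bounded predictors and parameters, known error variance and small group leverages. For $B\ge\log^{20}(Mn)$, efficiency is attainable in a number of rounds of order
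$$1+\min\{(\log n/\log B)^{1/2},\ \log M/\log B\}.$$
With three fixed and three random effects, this order is also necessary in the worst case. A procedure using a smaller order of rounds then improves on the worst-case loss of unweighted least squares by a factor of at most $n^{o(1)}$.

## 1. Introduction

Estimating the fixed effects of a hierarchical linear model amounts to deciding how much weight each group should receive. The best weights depend on the unknown random effect covariance matrix $\Sigma$. Likelihood methods resolve this circularity by iterating. The moment methods of Cochran (1937) and Swamy (1970) estimate $\Sigma$ with provisional weights, reweight once, and stop.

Perry (2017) extended the moment approach to rank-degenerate predictor matrices and identified the absence of iteration as its chief advantage. His Proposition 6.2 shows, under regularity conditions, that the two-step estimator is asymptotically equivalent to generalized least squares with $\Sigma$ known. That result fixes a positive-definite $\Sigma$, although the model allows singular matrices. It leaves open whether better weights, a few more steps, or statistics other than moments could give a guarantee that is uniform in $\Sigma$ and the design.

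We answer this question for procedures that work in *rounds*. In each round the analyst chooses any function of a single group's data and learns its sum over the $M$ groups. The sums of one round occupy at most $B$ bits, and the analyst has no other access to responses or predictors. Perry's estimator takes a bounded number of rounds. So does one likelihood evaluation, one EM iteration or one Newton step.

We work with the normal model of fixed dimension, with known error variance, bounded predictors and parameters, small group leverages, group sizes at most $n$, and $B\ge\log^{20}(Mn)$. We scale squared error so that it has order $1$ for generalized least squares. It then has order at most $n$ for unweighted least squares. There are two results.

- With three fixed and three random effects, and $k\le\log M/(75\log B)$, every $k$-round procedure has worst-case loss at least $nB^{-502k^2}$.
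- In any fixed dimension, and for $k$ above a constant, some $k$-round procedure has loss at most $\max(1,nB^{-ck^2})$ up to a logarithmic factor, where $c>0$ depends on the dimension. It is asymptotically equivalent to generalized least squares once $k$ exceeds a constant multiple of $1+R$, where

$$R=\min\Big\{\Big(\frac{\log n}{\log B}\Big)^{1/2},\ \frac{\log M}{\log B}\Big\}.\tag{1}$$

If $n$ is a power of $M$ and $B$ is a large enough power of $\log M$, the worst-case number of rounds therefore has exact order $(\log M/\log\log M)^{1/2}$.

The closest statistical work concerns particular algorithms. Carroll et al. (1988) study how the number of reweighting cycles affects second-order terms in regular heteroscedastic regression. Baby et al. (2023) treat a rank-one variance function with Gaussian predictors. They reach a near-optimal rate with logarithmically many reweighting stages, but their lower bound concerns statistical error and does not constrain the number of stages.

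Lower bounds for distributed estimation, such as those of Duchi et al. (2014), limit the length of each machine's message. Here one message is long enough to hold a group's sufficient statistics to high precision, and the constraint is that messages are added, as in Gascón et al. (2023). Lower bounds on adaptive rounds are known for sparse and low-rank recovery (Price and Woodruff, 2013; Kacham and Woodruff, 2023), linear programming (Assadi et al., 2019) and Gaussian quantum states (Chen et al., 2026). We know of no published bound of this kind for hierarchical models.

Section 2 defines the model and the procedures. Section 3 proves the lower bound, Section 4 proves the upper bound, and Section 5 discusses their scope. Appendices A–C contain the proofs of the supporting lemmas.

## 2. Hierarchical models and summation procedures

### 2.1. The model

Group $i$ has $n_i$ responses
$$y_i=X_i\beta+Z_iu_i+\varepsilon_i\qquad(i=1,\dots,M),$$
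where $\beta\in\mathbb R^p$, and the vectors $u_i\sim N_q(0,\Sigma)$ and $\varepsilon_i\sim N(0,I)$ are all independent. Put
$$V_i=Z_i\Sigma Z_i^{\rm T}+I,\qquad \Omega_i=X_i^{\rm T}V_i^{-1}X_i,\qquad \Omega=\sum_i\Omega_i .$$
The oracle estimator is $\hat\beta^*=\Omega^{-1}\sum_iX_i^{\rm T}V_i^{-1}y_i$. We use the loss
$$\operatorname{loss}(\hat\beta)=\|\Omega^{1/2}(\hat\beta-\beta)\|^2,$$
which is $\chi^2_p$ for the oracle. Following Perry, we call $\hat\beta$ *relatively efficient* if $\Omega^{1/2}(\hat\beta-\hat\beta^*)\to0$ in probability.

### 2.2. Summation procedures

A *$(k,B)$-procedure* knows $M,n,p,q$, may be randomized, and runs for at most $k$ rounds. In each round it uses the earlier answers to choose a *register* $\mathcal A$, meaning a finite abelian group with at most $2^B$ elements. It also chooses measurable $\mathcal A$-valued functions $\psi_1,\dots,\psi_M$, and it receives
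$$\sum_{i=1}^M\psi_i(X_i,Z_i,y_i).$$
After the last round it reports $\hat\beta$. Computation is unrestricted.

The main example is a vector of real sums whose terms are rounded to fixed precision and added exactly. The register is then a product of cyclic groups.

### 2.3. Theoretical framework

Write $\ell=\log(Mn)$.

**Assumption 1.** The dimensions $p,q$ are fixed, $\|\beta\|\le1$ and $0\preceq\Sigma\preceq2I$. Every $n_i$ is at most $n$, and all predictor entries lie in $[-1,1]$.

**Assumption 2.** We have $\sum_iX_i^{\rm T}X_i\succeq I$, and $\Omega_i\preceq\ell^{-5}\Omega$ for every $i$.

**Assumption 3.** The budget $B$ is an integer with $B\ge\ell^{20}$.

The second part of Assumption 2 says that no single group carries much of the information. Perry's Proposition 6.3 uses a condition of the same type. An *instance* is a design and a parameter value satisfying Assumptions 1 and 2.

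Limits are taken as $M\to\infty$, uniformly over $n$, $B$ and instances, and we take $M$ to be sufficiently large throughout. Positive constants $c,C$ depend only on $p,q$ and may change between occurrences. Total variation distance is denoted by TV.

## 3. A lower bound for summation procedures

### 3.1. Overview

**Proposition 3.1.** *Let $p=q=3$, let Assumption 3 hold, and let $1\le k\le\log M/(75\log B)$. For every $(k,B)$-procedure there is an instance on which*
$$\Pr\{\operatorname{loss}(\hat\beta)\ge nB^{-502k^2}\}\ge1-C/B .$$

In the example below, each informative group is a point in three dimensions, and these points cluster around an unknown line. They form $k$ levels, each smaller and much closer to the line than the one before. The groups on the line itself determine the fixed effects most precisely. We show that one round reveals at most one level.

### 3.2. The example

Set
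$$W=B^6,\qquad L=B^{25k},\qquad \delta_j=L^{-5(j+1)} .$$
The hypotheses give $L\le M^{1/3}$ and $k\le\log M\le B$.

A *line* is an affine map $\Lambda(s)=(\xi(s),\mu(s))$ from $[0,1]$ to $\mathbb R^2$, with slopes $\xi',\mu'$. It determines the parameters
$$\beta=(\mu(0),\mu',0)^{\rm T},\qquad \Sigma=vv^{\rm T},\qquad v=(-\xi(0),-\xi',1)^{\rm T}.$$
Every group has $n$ observations with a common predictor $z_i$, so that $X_i=Z_i=1_nz_i^{\rm T}$. For $z=(1,s,x)^{\rm T}$, the conditional mean response $w=z^{\rm T}(\beta+u)$ satisfies
$$(x,w)=\Lambda(s)+\{x-\xi(s)\}(1,g),\qquad g\sim N(0,1).\tag{2}$$
We call $(s,x,w)$ the group's *record*.

The line is random. For $j=0,\dots,k$, independently draw $e_j$ uniformly from $\{1,\dots,W\}$ and $a_j,b_j$ uniformly from $[0,1]^2$. Define
$$D_j(s)=(10e_j,0)+a_j+sb_j,\qquad \Lambda_j=(\xi_j,\mu_j)=\sum_{l<j}\delta_lD_l,\qquad\Lambda=\Lambda_{k+1}.$$
Write $D=(D_0,\dots,D_k)$. For all $s$,
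$$\|\Lambda(s)-\Lambda_j(s)\|\le20W\delta_j.\tag{3}$$

The design is random too. Each of the following groups has its own independent $s$, uniform on $[0,1]$. The *core* is a block of $N_k=B$ groups with $x=\xi(s)$. For $j=k-1,\dots,0$, *level $j$* has two parts.

- The *screen* has, for each $e\in\{1,\dots,W\}\setminus\{e_j\}$, a block of $B^{17}N_{j+1}$ groups with $x=\xi_j(s)+\delta_j(10e+t)$. Here $t$ is uniform on $[-1,3]$, independently for each group.
- The *sleeve* is a block of $WN_{j+1}$ groups with $x=\xi_{j+1}(s)+\delta_jL^{-3}$.

The number $N_j$ counts the groups in levels $j,\dots,k-1$ and the core. Thus $N_j\le B^{24}N_{j+1}$ and $N_0\le L$.

The remaining $M-N_0$ groups form a block of *fillers*, with $z=(0,0,1)^{\rm T}$. Their distribution does not depend on the line. Finally, the labels $1,\dots,M$ are assigned by a uniform random permutation.

### 3.3. Removing the rounds

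The argument follows the round elimination strategy of Miltersen et al. (1998). It uses Lemmas 3.2 and 3.3, which are stated after the proof.

*Proof of Proposition 3.1.* We begin with two modifications of the experiment.

First, for every record in level $j$, replace $(\Lambda,\xi)$ in (2) by $(\Lambda_{j+1},\xi_{j+1})$, keeping $s$ and $x$ unchanged, and condition $g$ on $|g|\le B$. By (3), the replacement changes the mean and standard deviation of $w$ by at most $20W\delta_{j+1}$. The new standard deviation is at least $\delta_jL^{-3}$. The total cost in TV is therefore at most
$$L\{CWL^{-2}+2\exp(-B^2/2)\}\le C/B .$$
Given $D$, the records are independent, and the law of level $j$ now depends only on $D_0,\dots,D_j$.

Second, sample the labels of the $N_0$ records with replacement. This costs at most $L^2/M\le1/B$. The label and error vector of a record now form an independent, identically distributed *mark*. All records below carry such marks.

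Let $\mathsf F_j$ be the list of records in levels $j,\dots,k-1$ and the core. For a function $\psi$ of a marked record, let $\Psi(\mathsf F)$ be its sum over a list $\mathsf F$. A *level-$j$ procedure* is told $D_0,\dots,D_{j-1}$ and runs $k-j$ rounds of sums over $\mathsf F_j$. Its first register may have $2^{(j+1)B}$ elements, and its later registers $2^B$.

The original procedure gives a level-0 procedure. Generate filler data for all $M$ labels and compute their sum internally. Then request, from each record, its contribution minus that of the filler with the same label.

Now take a level-$j$ procedure with $j<k$, and draw all its random choices in advance. Let $\psi$ be its first function. Let $\mathsf H$ and $\mathsf T$ be the screen and sleeve of level $j$, so that its first answer is
$$A=\Psi(\mathsf H)+\Psi(\mathsf T)+\Psi(\mathsf F_{j+1}).$$
Its first register satisfies $\log|\mathcal A|\le kB\le B^2$, so Lemma 3.3 applies. Define a level-$(j+1)$ procedure as follows.

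1. Draw $A$ from the law $P^\circ$ of Lemma 3.3, which is known once $D_0,\dots,D_j$ are given. If $j=k-1$, report the estimate that the old procedure would report after receiving $A$.
2. Otherwise, let $\psi'$ be the function that the old procedure would choose after receiving $A$. Request $\Psi(\mathsf F_{j+1})$ and $\Psi'(\mathsf F_{j+1})$ in one round, using the product register.
3. Generate $(\mathsf H,\mathsf T)$ from its law conditional on $\Psi(\mathsf H)+\Psi(\mathsf T)=A-\Psi(\mathsf F_{j+1})$. Choose it arbitrarily if this event has probability zero.
4. Continue the old procedure, adding the contributions of $\mathsf H$ and $\mathsf T$ internally.

Given $(D,\mathsf F_{j+1},A)$, the lists $(\mathsf H,\mathsf T)$ have the same law in the real and simulated runs. Only the conditional law of $A$ differs. By Lemma 3.3, the joint law of $(D,\mathsf F_{j+1},\hat\beta)$ changes by at most $CB^{-2}$.

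After $k$ such reductions, at total cost $C/B$, we have a procedure that is told $D_0,\dots,D_{k-1}$ and sees no data. Let $z=(1,s,\xi(s))^{\rm T}$ be the predictor of the first core group. Condition on $\hat\beta$, on $s$, and on all the variables defining $D$ except the second coordinate of $a_k$. Then $z^{\rm T}\hat\beta$ is fixed, while $z^{\rm T}\beta=\mu(s)$ is uniform on an interval of length $\delta_k$. Hence
$$|z^{\rm T}(\hat\beta-\beta)|\ge\delta_k/B$$
with probability at least $1-2/B$. In the original experiment the same event has probability at least $1-C/B$.

A core group has $\Omega_i=nzz^{\rm T}$. On this event, therefore,
$$\operatorname{loss}(\hat\beta)\ge n\delta_k^2B^{-2}=nB^{-250k(k+1)-2}\ge nB^{-502k^2}.$$
By Lemma 3.2, the design and parameters form an instance with probability at least $1-C/B$. Averaging over them yields an instance with the stated property. ∎

**Lemma 3.2.** *The example satisfies Assumptions 1 and 2 with probability at least $1-C/B$.*

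**Lemma 3.3.** *In the modified experiment, fix $j<k$, the lines $D_0,\dots,D_{j-1}$, and a function $\psi$ whose register satisfies $\log|\mathcal A|\le B^2$. There is a law $P^\circ$ on $\mathcal A$, depending on $D$ only through $D_0,\dots,D_j$, such that*
$$E\,\mathrm{TV}\big[\operatorname{law}\{\Psi(\mathsf F_j)\mid D,\mathsf F_{j+1}\},\,P^\circ\big]\le CB^{-2}.$$

These lemmas are proved in Appendices A and B.

## 4. A procedure that attains the bound

### 4.1. Overview

**Proposition 4.1.** *Fix $p,q$ and let Assumption 3 hold. There is a constant $C_0$ such that, for each $k\ge C_0$, some $(k,B)$-procedure has the following properties, uniformly over instances.*

*(a) With probability tending to one, $\operatorname{loss}(\hat\beta)\le\ell^2\max\{1,nB^{-(k/C_0)^2}\}$.*

*(b) If $k\ge C_0(1+R)$, then $\hat\beta$ is relatively efficient.*

The procedure maintains a confidence set for the parameters. Call a group unresolved if its distribution varies appreciably over this set. If $m$ groups are unresolved, one weighted moment fit divides the volume of the set by a power of $m$. If few groups are unresolved, subsampling disposes of them quickly, dividing their number by a power of $B$ at each step.

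Switching from the first method to the second at $m$ unresolved groups costs about $\log n/\log m+\log m/\log B$ rounds. Balancing these terms gives the square root in (1). The volume argument is that of cutting-plane methods, and the subsampling idea comes from Clarkson (1995).

### 4.2. The general procedure

The procedure has a tuning value $\nu$ with $B\le\nu\le\max(n,B)$. Set
$$\phi=\max(1,n/\nu),\qquad r=(\log\nu/\log B)^{1/2},\qquad \kappa=\lfloor B^{1/4}\rfloor .$$
Then $1\le r\le\ell^{1/2}$ and $B\le B^r\le\nu$.

Replace each group's data by their coordinates in an orthonormal basis for the column space of $[X_i\ Z_i]$. This leaves $\Omega_i$ and $\hat\beta^*$ unchanged, and $y_i$ now has dimension at most $p+q$. Next add independent $N\{0,(\phi-1)I\}$ noise to $y_i$, and divide $X_i,Z_i,y_i$ by $\phi^{1/2}$.

From here on, $X_i,Z_i,y_i,V_i$ refer to the transformed model, which again has unit error variance. The matrices $\Omega_i$ and $\Omega$ keep their original meaning. We have
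$$\|X_i\|^2+\|Z_i\|^2\le C\min(n,\nu),\qquad X_i^{\rm T}V_i^{-1}X_i\succeq\Omega_i/\phi.\tag{4}$$

Let $\mathcal N$ be an $(Mn)^{-3}$-net of the set of parameters $\theta=(\beta,\Sigma)$ allowed by Assumption 1, with $\log|\mathcal N|\le C\ell$. Put
$$\hat G_i=\binom{1}{y_i}\binom{1}{y_i}^{\rm T},\qquad G_i(\theta)=E_\theta\hat G_i .$$
Both $G_i(\theta)$ and $V_i(\theta)$ are positive definite. Both are affine functions of $\vartheta(\theta)=(\beta,\beta\beta^{\rm T},\Sigma)\in\mathbb R^d$, where $d$ depends only on $p,q$. Let $h_i(\theta,\theta')$ be the Hellinger distance between the two laws of $y_i$, normalized so that $1-h_i^2$ is their affinity.

For nonempty $S\subset\mathcal N$, choose a *frame* $J\subset S$ whose images under $\vartheta$ are the vertices of a simplex of largest volume in the affine hull of $\vartheta(S)$. Thus $|J|\le d+1$. This is an affine version of the barycentric spanner of Awerbuch and Kleinberg (2008). Define
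$$\bar G_i=\sum_{\tau\in J}G_i(\tau),\qquad\|A\|_i=\|\bar G_i^{-1/2}A\bar G_i^{-1/2}\|_{\rm F},\qquad U(J)=\Big\{i:\max_{\tau,\tau'\in J}h_i(\tau,\tau')>c_1\Big\},$$
with $c_1$ as in Lemma 4.2. We use two kinds of step, recomputing the frame after each.

- A *moment step* computes $Q(\theta)=\sum_i\|\hat G_i-G_i(\theta)\|_i^2$ and retains the $\theta\in S$ for which $Q(\theta)$ is within $\ell^3$ of its minimum over $S$. This is a semi-weighted criterion in Perry's sense, applied to first and second moments jointly.
- A *subsample step* on a set $U$ of groups selects each member independently with probability $\pi=\min(1,\kappa/|U|)$. It retains the $\theta\in S$ whose log-likelihood on the selected groups is within $3\ell^2$ of the maximum over $S$.

The full procedure is as follows.

1. Start with $S=\mathcal N$. Take moment steps while $|U(J)|>B^r$.
2. Set $U=U(J)$. While $|U|>\ell^3$, take a subsample step on $U$ and replace $U$ by $U\cap U(J)$.
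3. Take one more moment step. With the resulting frame, set $\bar V_i=|J|^{-1}\sum_{\tau\in J}V_i(\tau)$ and report
$$\hat\beta=\bar\Omega^{-1}\sum_iX_i^{\rm T}\bar V_i^{-1}y_i,\qquad\bar\Omega=\sum_iX_i^{\rm T}\bar V_i^{-1}X_i .$$

If an operation fails or the allowed rounds run out, report zero.

Each step takes at most two rounds. Membership of $U(J)$ or $U$ can be decided from a group's own predictors and the frames, so the size of either set is a sum. The criterion $Q$ is quadratic in $\vartheta$, and its coefficients are sums.

To collect a subsample, each selected group adds its data and a count of one to a random one of $\kappa^3$ cells. Two selected groups share a cell with probability at most $1/\kappa$. Otherwise all selected data can be read off.

With probability tending to one, all terms are bounded by $(Mn)^C$. By Assumptions 1 and 2, every matrix that we invert has eigenvalues at least $(Mn)^{-C}$. Thus $C\ell$ bits per sum suffice to compute $Q$ and the log-likelihoods within an additive error of one, and $\Omega^{1/2}\hat\beta$ within $o(1)$. A round uses at most $C\kappa^3\ell\le B$ bits.

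### 4.3. Number of rounds and relative efficiency

*Proof of Proposition 4.1.* We may assume that the true parameter $\theta_0$ lies in $\mathcal N$, with the leverage bound relaxed to $2\ell^{-5}$. Indeed, moving to a nearest net point changes the law of the data by $o(1)$ in TV, each $V_i$ by a factor $1+o(1)$, and $\Omega^{1/2}\beta$ by $o(1)$. By the Gauss–Markov theorem, the difference of the two oracle estimators has covariance at most $o(1)\Omega^{-1}$.

We work on the event of Lemma 4.3, stated below, so that $\theta_0$ is never discarded.

*Stage 1.* Let $K(S)$ be the sum of the convex hull of $\vartheta(S)-\vartheta(S)$ and the centred ball of radius $\nu^{-3}$. Its volume lies between $c\nu^{-3d}$ and $C$. Consider a moment step from $S$ to $S'$ with $|U(J)|>B^r$. Write $\dot G_i$ for the linear part of $G_i$, and define a seminorm by
$$N(\Delta)^2=|U(J)|^{-1}\sum_{i\in U(J)}\|\dot G_i\Delta\|_i^2 .$$
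Lemma 4.2(b), averaged over the pairs in $J$, gives $\max_{K(S)}N\ge c$. By (4), $\bar G_i\succeq c\nu^{-1}I$ and $\|\dot G_i\Delta\|_{\rm F}\le C\nu\|\Delta\|$, so $N(\Delta)\le C\nu^2\|\Delta\|$. Lemma 4.3(a) now gives
$$\eta:=\frac{\max_{K(S')}N}{\max_{K(S)}N}\le C(\ell^{3/2}B^{-r/2}+\nu^{-1}).$$

Let $\Delta_0$ maximize $N$ on $K(S)$, and choose a linear function $f$ with $|f|\le N$ and $f(\Delta_0)=N(\Delta_0)$. Then $K(S')$ lies in the part of $K(S)$ where $|f|\le\eta f(\Delta_0)$. By the Brunn–Minkowski inequality, the largest section of the symmetric body $K(S)$ by a level set of $f$ is the central one. Also, $K(S)$ contains the double cone joining that section to $\pm\Delta_0$. Consequently
$$\operatorname{vol}K(S')\le d\eta\operatorname{vol}K(S)\le B^{-r/4}\operatorname{vol}K(S).$$
Stage 1 therefore has at most $C\log\nu/(r\log B)=Cr$ steps. It has none if $M\le B^r$.

*Stage 2.* Initially $|U|\le\min(M,B^r)$. By Lemma 4.3(b), each step either ends the stage or divides $|U|$ by at least $\kappa/(C\ell^2)\ge B^{1/8}$. There are at most $1+8\min(r,\log M/\log B)\le9\ell^{1/2}$ steps.

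For a suitable $C_0$, the whole procedure thus uses at most
$$C_0\min(r,\ 1+\log M/\log B)$$
rounds. If $k\ge C_0(1+R)$, take $\nu=\max(n,B)$. Otherwise take $\nu=\min\{B^{(k/C_0)^2},\max(n,B)\}$. In both cases $k$ rounds suffice.

*Part (a).* Every group outside the final set $U$ lay outside $U(J)$ for some earlier frame, and the confidence sets are nested. Lemma 4.2 therefore gives
$$V_i\preceq(d+1)\bar V_i\ \text{ for all }i,\qquad\bar V_i\preceq3V_i\ \text{ for }i\notin U.\tag{5}$$
For each fixed frame satisfying the first inequality, $\bar\Omega^{1/2}(\hat\beta-\beta)$ is centred normal with covariance at most $(d+1)I$. There are at most $\exp(C\ell)$ frames. By a union bound, this vector has squared norm at most $C\ell$ with probability tending to one, whichever frame is selected.

By (4), (5) and $|U|\le\ell^3$,
$$\bar\Omega\succeq\frac1{3\phi}\sum_{i\notin U}\Omega_i\succeq\frac{1-2\ell^{-2}}{3\phi}\,\Omega .$$
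Hence the loss is at most $C\ell\phi$, which proves (a).

*Part (b).* Here $\phi=1$. Set $E_i=V_i^{1/2}\bar V_i^{-1}V_i^{1/2}-I$. For $i\notin U$, the weights of the last moment step satisfy $\bar G_i\preceq3(d+1)G_i(\theta_0)$. With $\rho_i$ as in Lemma 4.2, Lemma 4.3(a) then gives
$$\sum_{i\notin U}\rho_i(\theta_0,\tau)^2\le C\ell^3$$
for every $\tau$ in the final frame. For these groups, Lemma 4.2(c) and (5) give $\|E_i\|\le C\max_\tau\rho_i(\theta_0,\tau)$. For $i\in U$, (5) gives $\|E_i\|\le d+1$. Thus
$$\sum_i\|E_i\|^2\le C\ell^3.\tag{6}$$

Put $\tilde X_i=V_i^{-1/2}X_i\Omega^{-1/2}$ and $g_i=V_i^{-1/2}(y_i-X_i\beta)$. Then $\sum_i\tilde X_i^{\rm T}\tilde X_i=I$ and $\|\tilde X_i\|^2\le2\ell^{-5}$, and
$$\Omega^{1/2}(\hat\beta-\beta)=\Big(I+\sum_i\tilde X_i^{\rm T}E_i\tilde X_i\Big)^{-1}\Big\{\Omega^{1/2}(\hat\beta^*-\beta)+\sum_i\tilde X_i^{\rm T}E_ig_i\Big\}.$$
The first sum has norm at most $C/\ell$, by (6) and the Cauchy–Schwarz inequality. For each fixed frame satisfying (6), the second sum is centred normal with total variance at most $C\ell^{-2}$. A union bound over frames makes its norm at most $C\ell^{-1/2}$ with probability tending to one. This proves (b). ∎

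**Lemma 4.2.** *Let $\rho_i(\theta,\theta')=\|G_i(\theta)^{-1/2}G_i(\theta')G_i(\theta)^{-1/2}-I\|_{\rm F}$. For a small enough constant $c_1$, the following hold whenever $J$ is a frame of $S$ and $\theta,\theta'\in S$.*

*(a) For every $i$, $G_i(\theta)\preceq\bar G_i$ and $V_i(\theta)\preceq\sum_{\tau\in J}V_i(\tau)$.*

*(b) If $i\in U(J)$, then $\max_{\tau,\tau'\in J}\|G_i(\tau)-G_i(\tau')\|_i\ge c$.*

*(c) If $i\notin U(J)$, then $G_i(\theta')\preceq3G_i(\theta)$, $V_i(\theta')\preceq3V_i(\theta)$, and*
$$\|V_i(\theta)^{-1/2}V_i(\theta')V_i(\theta)^{-1/2}-I\|\le C\rho_i(\theta,\theta').$$

**Lemma 4.3.** *Suppose $\theta_0\in\mathcal N$, and stop the procedure if it calls for more than $9\ell^{1/2}$ subsample steps. With probability tending to one, every subsample is collected successfully, every step retains $\theta_0$, and the following hold.*

*(a) Every $\theta$ retained by a moment step satisfies $\sum_i\|G_i(\theta)-G_i(\theta_0)\|_i^2\le3\ell^3$, in the norms used for that step.*

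*(b) Every subsample step replaces $U$ by a set of size at most $C\ell^2\max(1,|U|/\kappa)$.*

Appendix C proves both lemmas. Combining the two propositions gives the order of the number of rounds.

**Corollary 4.4.** *Let $p=q=3$ and let Assumption 3 hold. Uniform relative efficiency over instances is attainable in $\lceil C_0(1+R)\rceil$ rounds. If $1\le k\le R/75$, every $(k,B)$-procedure has an instance on which its loss is at least $n^{0.9}$ with probability tending to one. If also $k=o(R)$, this bound improves to $n^{1-o(1)}$.*

*Proof.* The first claim is Proposition 4.1(b). The others follow from Proposition 3.1, since $B^{502k^2}\le n^{502k^2/R^2}$ and $502/75^2<0.1$. ∎

For comparison, unweighted least squares takes one round. Its expected loss is at most $p(1+2qn)$, because the original covariance matrices satisfy $I\preceq V_i\preceq(1+2qn)I$.

## 5. Discussion

Within the class of summation procedures, iteration cannot be removed from a uniform efficiency guarantee. For $p=q=3$ and $k$ between a large constant and $R/75$, the best worst-case improvement over unweighted least squares is a factor $B^{\Theta(k^2)}$. The obstruction applies equally to moment and likelihood computations. It is consistent with Perry's theorem, in which $\Sigma$ is fixed and positive definite.

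The results are asymptotic and worst-case, and the constants are large. The hard design is chosen together with the parameter, so the lower bound relies on the predictors being read through sums. It does not cover an analyst who can inspect the whole design for free. Nor does it cover methods that fit the model jointly to large blocks of groups, or that update an estimate during a pass. The procedure of Section 4 searches a net of polynomial size, and its purpose is to establish the number of rounds.

The lower bound uses three predictors so that the most informative groups can be spread along a line. We do not know the worst-case number of rounds with two random effects, or whether the upper bound survives when normality is replaced by fourth-moment conditions.

## Appendix A. Proof of Lemma 3.2

Assumption 1 follows from (3) and the construction, because $W\delta_0\to0$.

Condition on $D$. Within any block, $z_i=P\omega_i$ for a fixed matrix $P$. Here $\omega_i$ is $(1,s_i,t_i)^{\rm T}$ in a screen block, $(1,s_i)^{\rm T}$ in a sleeve or the core, and $1$ for the fillers. Each block has size $m\ge B$, and there are $kW+2$ blocks. By Hoeffding's inequality, with probability at least $1-C/B$ every block satisfies $\sum\omega_i\omega_i^{\rm T}\succeq cmI$.

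We have $\Omega_i=z_iz_i^{\rm T}/\{(v^{\rm T}z_i)^2+1/n\}$. By (3), the quantity $|v^{\rm T}z_i|$ behaves as follows.

- In screen block $e$ of level $j$, it is within $4\delta_j$ of $10\delta_j|e-e_j|$.
- In the sleeve of level $j$, it is $\{1+o(1)\}\delta_jL^{-3}$.
- It is zero in the core and one for the fillers.

The denominators within a block therefore agree up to a constant factor. Hence $\Omega_i$ is at most $C/B$ times the total for its block, and $\Omega_i\preceq\ell^{-5}\Omega$.

Finally, for $\alpha\in\mathbb R^3$, the core and fillers give
$$\sum_i\|X_i\alpha\|^2\ge cB\big[\{\alpha_1+\xi(0)\alpha_3\}^2+(\alpha_2+\xi'\alpha_3)^2+\alpha_3^2\big]\ge\|\alpha\|^2 .\qquad∎$$

## Appendix B. Proof of Lemma 3.3

We use three standard facts. Adding a common independent summand cannot increase TV. Pinsker's inequality bounds TV by the square root of the Kullback–Leibler divergence. Lastly, if $\zeta_1,\dots,\zeta_m$ are independent and $A$ takes values in $\mathcal A$, their mutual informations with $A$ satisfy
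$$\sum_iI(\zeta_i;A)\le\log|\mathcal A|\le B^2.\tag{7}$$

The first auxiliary result says that averages along a random line are insensitive to small displacements. It is a form of the velocity averaging lemma of Golse et al. (1988).

**Lemma B.1.** *Let $f\in L^2([0,1]\times\mathbb R^2)$. Let $(s,\zeta)$ be random, with $s$ uniform on $[0,1]$ and $\|\zeta\|\le\epsilon$. Put $F(a,b)=E\{f(s,a+sb+\zeta)-f(s,a+sb)\}$. Then*
$$\int_{[0,1]^2}\int_{\mathbb R^2}F(a,b)^2\,da\,db\le C\epsilon\|f\|_2^2 .$$

*Proof.* Set $f_1(s,u)=E\{f(s,u+\zeta)\mid s\}-f(s,u)$. Its Fourier transform in $u$ satisfies
$$|\hat f_1(s,\omega)|^2\le\min(2,\epsilon\|\omega\|)^2|\hat f(s,\omega)|^2\le2\epsilon\|\omega\|\,|\hat f(s,\omega)|^2 .$$
The transform of $F$ in $a$ is $\hat F(\omega,b)=\int_0^1\hat f_1(s,\omega)\exp(\mathrm is\,\omega^{\rm T}b)\,ds$. For $b$ uniform on the square, $\omega^{\rm T}b$ has density at most $\sqrt2/\|\omega\|$. Plancherel's identity in $s$ gives
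$$\int_{[0,1]^2}|\hat F(\omega,b)|^2db\le\frac C{\|\omega\|}\int_0^1|\hat f_1(s,\omega)|^2ds\le C\epsilon\int_0^1|\hat f(s,\omega)|^2ds .$$
Integrate over $\omega$. ∎

Change coordinates by replacing $(x,w)$ with $\{(x,w)-\Lambda_j(s)\}/\delta_j$. Define the boxes
$$R_e=[0,1]\times[10e-1,10e+3]\times[-1,3].$$
Write $N=N_{j+1}$, $m=B^{10}N$ and $\epsilon=2BL^{-3}$. Let $\mathsf Y_1,\dots,\mathsf Y_W$ be independent lists, where $\mathsf Y_e$ has $m$ independent records uniform on $R_e$.

Call a random record *close* if it has the form $(s,D_j(s)+\zeta)$, where $s$ is uniform, $\|\zeta\|\le\epsilon$, and the law of $(s,\zeta)$ given $D$ does not depend on $(a_j,b_j)$. Sleeve records of level $j$ are close, with $\zeta=L^{-3}(1,g)$. Records in $\mathsf F_{j+1}$ are also close. Their displacements depend on $D$ only through $D_{j+1},\dots,D_k$, and have norm at most $CWBL^{-5}\le\epsilon$.

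**Lemma B.2.** *Let $\mathsf z,\mathsf z'$ be close records, independent of $\mathsf Y=\mathsf Y_{e_j}$ given $D$. The conditional laws, given $D$, of $\Psi(\mathsf Y)+\psi(\mathsf z)$ and $\Psi(\mathsf Y)+\psi(\mathsf z')$ have expected TV distance at most $C(B^2/m+\epsilon^{1/2})$.*

*Proof.* Fix $e_j=e$ and $D_{j+1},\dots,D_k$. For $\mathsf x\in R_e$, let $P_{\mathsf x}$ be the law of $\Psi(\mathsf Y)+\psi(\mathsf x)$, averaged over the mark of $\mathsf x$. Let $\bar P$ be its average over uniform $\mathsf x$, and put $f_\alpha(\mathsf x)=P_{\mathsf x}(\alpha)/\bar P(\alpha)$.

Averaged over $a_j$, a close record is supported in $R_e$ and has Lebesgue density at most one. Values $\alpha$ with $\bar P(\alpha)=0$ can therefore be ignored, and the distance to be bounded is
$$\tfrac12\sum_\alpha\bar P(\alpha)\,\big|E\{f_\alpha(\mathsf z)-f_\alpha(\mathsf z')\mid D\}\big|.\tag{8}$$
Split $f_\alpha=\min(f_\alpha,2)+(f_\alpha-2)_+$.

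For uniform $\mathsf x$, the sum $\Psi(\mathsf Y)+\psi(\mathsf x)$ has $m+1$ independent, identically distributed terms. By (7) and symmetry, its mutual information with $\mathsf x$ is at most $B^2/m$. Since $Ef_\alpha(\mathsf x)=1$ and $(f-2)_+\le2(f\log f-f+1)$, it follows that
$$\sum_\alpha\bar P(\alpha)\,E\{f_\alpha(\mathsf x)-2\}_+\le2B^2/m .$$
The box has volume 16. By the density bound, the parts $(f_\alpha-2)_+$ contribute at most $CB^2/m$ to the expectation of (8).

The function $\min(f_\alpha,2)$, extended by zero outside $R_e$, has $L^2$ norm at most 8. Use Lemma B.1 and the Cauchy–Schwarz inequality to compare each of $\mathsf z,\mathsf z'$ with $(s,D_j(s))$. The bounded parts then contribute at most $C\epsilon^{1/2}$. ∎

*Proof of Lemma 3.3.* Let $\mathsf T^+$ be a sleeve for level $j$ with $(W+1)N$ records in place of $WN$. Take $P^\circ$ to be the law of $\Psi(\mathsf H)+\Psi(\mathsf T^+)$ given $D$. It depends only on $D_0,\dots,D_j$.

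*Step 1: the screen can be replaced by $\mathsf Y_{e_j}$.* In screen block $e$, the pair $(s,x)$ is uniform on the projection of $R_e$. Given this pair, $w$ is truncated normal, with centre in $[0,2]$ and scale in $[7,10W]$. Its density on $[-1,3]$ is at least $1/(40W)$. We can therefore generate each record from a mixture that is uniform on $R_e$ with probability $1/(10W)$.

The expected number of uniform records in a block is $B^{11}N/10\ge2m$. Except with probability $W\exp(-m/4)$, every block has at least $m$ of them. Use $\mathsf Y_e$ for the first $m$ in block $e$. Up to this error, $\Psi(\mathsf H)$ is $\sum_{e\ne e_j}\Psi(\mathsf Y_e)$ plus a summand that is independent of it given $D$.

Let $A=\sum_{e=1}^W\Psi(\mathsf Y_e)$, and let $A'$ be the same sum for independent copies $\mathsf Y'_e$. By (7) and Pinsker's inequality, the TV distance between $(\mathsf Y_e,A)$ and $(\mathsf Y_e,A')$, averaged over $e$, is at most $(B^2/W)^{1/2}=B^{-2}$. At this cost we may replace
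$$\sum_{e\ne e_j}\Psi(\mathsf Y_e)=A-\Psi(\mathsf Y_{e_j})\qquad\text{by}\qquad A'-\Psi(\mathsf Y_{e_j}).$$
The right-hand expression is $\Psi(\mathsf Y'_{e_j})$ plus an independent summand. It thus suffices to compare the two laws in the lemma after replacing $\Psi(\mathsf H)$ in both by $\Psi(\mathsf Y)$, where $\mathsf Y=\mathsf Y_{e_j}$.

*Step 2: the sleeve hides the deeper records.* Write $\mathsf F=\mathsf F_{j+1}$. Given $D$, let $\mathsf F^{(0)},\dots,\mathsf F^{(W)}$ be independent copies of $\mathsf F$. Consider the conditional laws, given $(D,\mathsf F)$, of
$$\begin{aligned}
A_1&=\Psi(\mathsf Y)+\Psi(\mathsf T)+\Psi(\mathsf F),&
A_2&=\Psi(\mathsf Y)+\sum_{l=1}^W\Psi(\mathsf F^{(l)})+\Psi(\mathsf F),\\
A_3&=\Psi(\mathsf Y)+\sum_{l=0}^W\Psi(\mathsf F^{(l)}),&
A_4&=\Psi(\mathsf Y)+\Psi(\mathsf T^+).
\end{aligned}$$
We pass from $A_1$ to $A_2$, and from $A_3$ to $A_4$, by exchanging at most $(W+1)N\le L$ close records one at a time. The other records are independent summands. By Lemma B.2, each passage has expected TV cost at most
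$$C(W+1)N(B^2/m+\epsilon^{1/2})\le C\{B^{-2}+(B/L)^{1/2}\}\le CB^{-2}.$$

Given $D$, the sum $A_2$ is symmetric in the $W+1$ independent lists $\mathsf F,\mathsf F^{(1)},\dots,\mathsf F^{(W)}$. Hence (7) gives $I(\mathsf F;A_2\mid D)\le B^2/(W+1)$. The law of $A_2$ given $D$ alone is that of $A_3$. By Pinsker's inequality, the passage from $A_2$ to $A_3$ has expected cost at most $B^{-2}$. Adding the errors proves the lemma. ∎

## Appendix C. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Both $h_i$ and $\rho_i$ are invariant under invertible affine maps of $y_i$. It is therefore enough to compare $N(0,I)$ with $N(a,V)$, for which
$$\rho^2=2\|a\|^2+\|V+aa^{\rm T}-I\|_{\rm F}^2,\qquad
1-h^2=\frac{(\det V)^{1/4}}{\det\{(I+V)/2\}^{1/2}}\exp\{-\tfrac14a^{\rm T}(I+V)^{-1}a\}.$$
In bounded dimension, both $h$ and $\min(1,\rho)$ are of order $\min(1,\|a\|+\|V-I\|)$. Thus
$$c\min(1,\rho)\le h\le C\rho,\qquad\|V-I\|\le\rho+\rho^2 .\tag{9}$$

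By Cramer's rule and the maximality of the simplex, each $\vartheta(\theta)$ with $\theta\in S$ is an affine combination of the $\vartheta(\tau)$, $\tau\in J$, with coefficients in $[-1,1]$. This proves (a).

For (b), suppose that all the differences have norm less than $c$. The matrices $\bar G_i^{-1/2}G_i(\tau)\bar G_i^{-1/2}$ sum to $I$, so for small $c$ each is at least $I/\{2(d+1)\}$. Then $\rho_i(\tau,\tau')\le2(d+1)c$ for all pairs. If $c$ is small enough relative to $c_1$, (9) gives $i\notin U(J)$.

For (c), fix $\tau_0\in J$. By (9) and the affine representation, $\rho_i(\tau_0,\theta)\le Cc_1\le1/2$ for every $\theta\in S$. Hence $G_i(\theta')\preceq3G_i(\theta)$. The matrix $V_i$ is a Schur complement in $G_i$, so it satisfies the same inequality. Finally, $\rho_i(\theta,\theta')$ is bounded by a constant, and the last claim follows from (9). ∎

*Proof of Lemma 4.3.* Since the steps reuse the data, we prove bounds that hold simultaneously for all choices the procedure might make.

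Fix $\theta\in\mathcal N$ and a set $J\subset\mathcal N$ of at most $d+1$ points such that $G_i(\theta_0)\preceq\bar G_i$ for all $i$. Put
$$w_i=\bar G_i^{-1/2}\binom1{y_i},\qquad \Delta_i=\bar G_i^{-1/2}\{G_i(\theta)-G_i(\theta_0)\}\bar G_i^{-1/2},\qquad\sigma^2=\sum_i\|\Delta_i\|_{\rm F}^2 .$$
Then
$$Q(\theta)-Q(\theta_0)=\sigma^2-2\sum_i(w_i^{\rm T}\Delta_iw_i-Ew_i^{\rm T}\Delta_iw_i).$$
The vector $w_i$ is normal, of bounded dimension, with $Ew_iw_i^{\rm T}\preceq I$. The $i$th summand therefore has subexponential norm at most $C\|\Delta_i\|_{\rm F}$. Apply Bernstein's inequality and a union bound over at most $\exp(C\ell)$ pairs $(J,\theta)$. With probability tending to one, all these pairs satisfy
$$Q(\theta)-Q(\theta_0)\ge\sigma^2-C\ell\sigma\ge\sigma^2/2-C\ell^2 .$$
Whenever $\theta_0\in S$, Lemma 4.2(a) shows that the current frame is among those considered. Allowing for the rounding errors, a moment step retains $\theta_0$, and every retained point has $\sigma^2\le3\ell^3$.

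For the subsample steps we use the usual root likelihood ratio argument (see, for example, Wong and Shen, 1995). Draw the uniform variables that govern selection in advance, independently for each step. Any set $U$ that can occur is an intersection of at most $10\ell^{1/2}$ sets $U(J)$. There are at most $\exp(C\ell^{3/2})$ such intersections.

For a fixed step, set $U$ and point $\theta$, let $\lambda(\theta)$ be the subsample log-likelihood ratio against $\theta_0$. Then
$$E\exp\{\lambda(\theta)/2\}=\prod_{i\in U}\{1-\pi h_i(\theta,\theta_0)^2\}.$$
By Markov's inequality and a union bound, with probability tending to one,
$$\lambda(\theta)/2\le\ell^2-\pi\sum_{i\in U}h_i(\theta,\theta_0)^2$$
for all steps, sets and points. In particular $\lambda\le2\ell^2$, so a subsample step retains $\theta_0$. By induction, $\theta_0$ survives every step of either kind.

A retained point has $\lambda(\theta)\ge-3\ell^2-2$, and hence $\sum_{i\in U}h_i(\theta,\theta_0)^2\le3\ell^2/\pi$. Each member of the new set $U$ has $h_i(\tau,\theta_0)>c_1/2$ for some $\tau$ in the new frame. There are thus at most $C\ell^2/\pi$ such members, which proves (b). The probability that any subsample has two groups in one cell is at most $9\ell^{1/2}/\kappa\to0$. ∎

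## References

Assadi, S., Karpov, N. and Zhang, Q. (2019) Distributed and streaming linear programming in low dimensions. In *Proc. ACM Symp. Principles of Database Systems*.

Awerbuch, B. and Kleinberg, R. (2008) Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, **74**, 97–114.

Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023) Near optimal heteroscedastic regression with symbiotic learning. In *Proc. Conf. Learning Theory*. arXiv:2306.14288.

Carroll, R. J., Wu, C. F. J. and Ruppert, D. (1988) The effect of estimating weights in weighted least squares. *J. Am. Statist. Ass.*, **83**, 1045–1054.

Chen, S., Gong, W., Ye, Q. and Zhang, Z. (2026) The log log jam in Gaussian state tomography. arXiv:2607.12983.

Clarkson, K. L. (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, **42**, 488–499.

Cochran, W. G. (1937) Problems arising in the analysis of a series of similar experiments. *J. R. Statist. Soc.*, Suppl., **4**, 102–118.

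Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Zhang, Y. (2014) Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Gascón, A., Kairouz, P., Sun, Z. and Suresh, A. T. (2023) Federated heavy hitter recovery under linear sketching. arXiv:2307.13347.

Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988) Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, **76**, 110–125.

Kacham, P. and Woodruff, D. P. (2023) Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

Miltersen, P. B., Nisan, N., Safra, S. and Wigderson, A. (1998) On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, **57**, 37–49.

Perry, P. O. (2017) Fast moment-based estimation for hierarchical models. *J. R. Statist. Soc.* B, **79**, 267–291. arXiv:1504.04941.

Price, E. and Woodruff, D. P. (2013) Lower bounds for adaptive sparse recovery. In *Proc. ACM–SIAM Symp. Discrete Algorithms*. arXiv:1205.3518.

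Swamy, P. A. V. B. (1970) Efficient inference in a random coefficient regression model. *Econometrica*, **38**, 311–323.

Wong, W. H. and Shen, X. (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, **23**, 339–362.
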